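# When are the gap terms needed? A sharp threshold for the least-square method on monotone affine complementarity problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Pan and Chen appended one complementarity gap per cone to the Fischer–Burmeister (FB) system for the second-order cone complementarity problem, and solved the result by a Levenberg–Marquardt method. We ask when the method needs these terms, for problems defined by a monotone pair of affine mappings. The answer depends on a condition number $\chi\ge1$ of the pair. On the non-negative orthant, the method without gap terms drives the residual to zero on every feasible problem with $\chi<2+\sqrt5$, and this constant cannot be increased. In particular, the gap terms are unnecessary for a feasible monotone linear complementarity problem whose matrix has norm at most 4. One three-dimensional second-order cone removes this margin: the method can diverge from an open set of starting points on strictly feasible problems whose matrices have arbitrarily small norm. With the gap terms, the residual tends to zero on every feasible monotone affine problem, for every $\chi$ and without strict feasibility.

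**Keywords:** second-order cone complementarity problem; Fischer–Burmeister function; Levenberg–Marquardt method; unbounded level sets

## 1. Introduction

Let $\mathcal K=\mathcal K^{n_1}\times\cdots\times\mathcal K^{n_q}\subset\mathbb R^n$, where $\mathcal K^{l}=\{(x_1,x_2)\in\mathbb R\times\mathbb R^{l-1}\mid x_1\ge\|x_2\|\}$. The second-order cone complementarity problem asks for $\zeta\in\mathbb R^n$ with
$$F(\zeta)\in\mathcal K,\qquad G(\zeta)\in\mathcal K,\qquad\langle F(\zeta),G(\zeta)\rangle=0.\tag{1}$$
It is *feasible* if $F(\hat\zeta),G(\hat\zeta)\in\mathcal K$ for some $\hat\zeta$, and *strictly feasible* if both can be placed in $\operatorname{int}\mathcal K$.

We always assume that (1) is *monotone affine*. This means that $F$ and $G$ are affine, that their Jacobians $A$ and $B$ satisfy $\langle Ad,Bd\rangle\ge0$ for all $d$, and that
$$\|d\|_*:=(\|Ad\|^2+\|Bd\|^2)^{1/2}$$
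is a norm. The main special case is
$$F(\zeta)=M\zeta+c,\qquad G(\zeta)=\zeta,\qquad M+M^T\succeq0,\tag{2}$$
which for $\mathcal K=\mathbb R^n_+$ is the monotone linear complementarity problem (LCP).

Many methods for (1) use the FB function $\phi(x,y)=(x^2+y^2)^{1/2}-x-y$, with squares and roots taken blockwise in the Jordan algebra of $\mathcal K$ [3,4,6]. The problem is equivalent to
$$\Phi_{\rm FB}(\zeta):=\phi(F(\zeta),G(\zeta))=0.$$
The level sets of $\|\Phi_{\rm FB}\|$ can be unbounded even for strictly feasible monotone problems, and the usual remedy is to penalize the complementarity gap [2,3,17]. Following Kanzow and Petra [11], Pan and Chen [12] took weights $\rho_1,\rho_2>0$ and applied a Levenberg–Marquardt method to
$$\Phi_{\rm LS}(\zeta):=\Big(\rho_1\Phi_{\rm FB}(\zeta),\ \big(\rho_2\max\{0,\langle F_i(\zeta),G_i(\zeta)\rangle\}\big)_{i=1}^q\Big).$$
We call this the *LS method*, and we call the same iteration for $\Phi_{\rm FB}$ the *FB method*. For monotone problems, [12] proves convergence of the LS method under strict feasibility. Yet in the experiments of [12] the FB method also solved every instance. So on which problems are the gap terms actually needed?

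The answer is not determined by the affine space $\{(F(\zeta),G(\zeta))\}$. It depends on how $\zeta$ parametrizes that space, a freedom present in the two-mapping form (1). Define
$$N:=\{d\mid\langle Ad,Bd\rangle=0\}=\ker(A^TB+B^TA),\qquad
\chi:=\frac{\max\{\|d\|_*\mid d\in N,\ \|d\|=1\}}{\min\{\|d\|_*\mid d\in N,\ \|d\|=1\}},$$
with $\chi=1$ if $N=\{0\}$. For (2) we have $\chi\le(1+\|M\|^2)^{1/2}$. We prove the following for all admissible parameters of the algorithm.

- On the orthant, the FB method drives the residual to zero from every starting point if (1) is feasible and $\chi<2+\sqrt5$ (Theorem 3.3). No larger constant works, even under strict feasibility (Theorem 4.2).
- On $\mathcal K^3\times\mathbb R^3_+$, the FB method can diverge on strictly feasible problems (2) with $\|M\|$ arbitrarily small, and hence with $\chi$ arbitrarily close to 1 (Theorem 4.3).
- On every $\mathcal K$ and for every $\chi$, the LS method drives the residual to zero whenever (1) is feasible (Theorem 5.2).

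The convergence results for monotone problems in [2,3,11,12,17] rest on bounded level sets, which are not available here. Solodov and Svaiter [15] avoid that requirement for nonlinear complementarity problems, but by regularization and projection rather than by descent on a fixed merit function. Fukushima and Pang [7] studied when stationary sequences of merit functions are minimizing. For general tame functions, Josz and Li [10] study local minima at infinity, and [5,8] show that unbounded gradient trajectories have limit directions. These works suggest looking for escape along a ray, but they do not decide whether it occurs for (1). We know of no earlier threshold of the above kind.

Throughout, $\|\cdot\|$ is the Euclidean or spectral norm, $\langle\cdot,\cdot\rangle_*$ is the inner product of $\|\cdot\|_*$, and $\partial_B$ is the B-subdifferential. We write $a\asymp b$ when $a=O(b)$ and $b=O(a)$.

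## 2. Preliminaries

This section states the algorithm and collects the estimates used later. Let $\Phi$ be $\Phi_{\rm FB}$ or $\Phi_{\rm LS}$, and put $\Psi=\frac12\|\Phi\|^2$ and $\psi=\frac12\|\phi\|^2$. Both $\psi$ and $\Psi$ are continuously differentiable [3,12], and $\phi$ is globally Lipschitz [16].

**Algorithm 2.1** ([12, Algorithm 5.1 and (34)]). Choose $\zeta^0\in\mathbb R^n$, $\eta,\beta\in(0,1)$, $\sigma\in(0,\frac12)$, $\bar\nu,\mu>0$ and $\varrho\in[1,2]$. While $\nabla\Psi(\zeta^k)\ne0$, do the following.

(S.1) Choose $H_k\in\partial_B\Phi(\zeta^k)$, set $\nu_k=\min\{\bar\nu,\mu\|\Phi(\zeta^k)\|^\varrho\}$, and solve
$$(H_k^TH_k+\nu_kI)d^k=-\nabla\Psi(\zeta^k).\tag{3}$$

(S.2) If $\|\Phi(\zeta^k+d^k)\|\le\eta\|\Phi(\zeta^k)\|$, set $t_k=1$. Otherwise let $t_k$ be the largest $t\in\{1,\beta,\beta^2,\dots\}$ with $\Psi(\zeta^k+td^k)\le\Psi(\zeta^k)+\sigma t\langle\nabla\Psi(\zeta^k),d^k\rangle$.

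(S.3) Set $\zeta^{k+1}=\zeta^k+t_kd^k$.

For monotone problems every stationary point of $\Psi$ solves (1); see [3, Proposition 3] and [12, Proposition 4.2]. We therefore consider only infinite runs. With $\|h\|_k^2:=\|H_kh\|^2+\nu_k\|h\|^2$, equation (3) gives
$$\langle\nabla\Psi(\zeta^k),d^k\rangle=-\|d^k\|_k^2,\qquad|\langle\nabla\Psi(\zeta^k),h\rangle|\le\|d^k\|_k\|h\|_k.\tag{4}$$

**Lemma 2.2.** *Every accumulation point of $\{\zeta^k\}$ solves (1). If $\Psi(\zeta^k)\not\to0$, then $\inf_k\nu_k>0$ and $\sum_kt_k\|d^k\|_k^2<\infty$.*

*Proof.* Accumulation points are stationary by [12, Theorem 5.2], whose proof applies to both operators. If the decreasing sequence $\Psi(\zeta^k)$ has a positive limit, then $\inf\nu_k>0$ and the first test in (S.2) succeeds only finitely often. Summing the Armijo inequalities finishes the proof. ∎

**Lemma 2.3.** *For $u,v\in\mathbb R^n$, let $e=(A+B)^{-1}(u+v)$ and $\delta=Ae-v=u-Be$. Then*
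$$\langle e,A^Tu+B^Tv\rangle=\langle u,v\rangle+\langle Ae,Be\rangle+\|\delta\|^2.$$

*Proof.* The inverse exists because $\|(A+B)d\|\ge\|d\|_*$. Now expand $\|\delta\|^2=\langle Ae-v,u-Be\rangle$. ∎

Part (a) of the next lemma is known [3,6]. Part (b) is the estimate that will replace strict feasibility.

**Lemma 2.4.** *Let $x,y\in\mathbb R^l$, $p=\phi(x,y)$ and $(u,v)=\nabla\psi(x,y)$, for the cone $\mathcal K^l$.*

(a) *We have $x+p,\,y+p\in\mathcal K^l$, $\ \|u\|,\|v\|\le2\|p\|$, $\ \langle u,v\rangle\ge0$ and $\langle u,x\rangle+\langle v,y\rangle=\|p\|^2$.*

(b) *For every $a\in\mathcal K^l$,*
$$\langle u,a\rangle^2\le4\|a\|\langle y+p,a\rangle\langle u,v\rangle^{1/2},\qquad\langle v,a\rangle^2\le4\|a\|\langle x+p,a\rangle\langle u,v\rangle^{1/2}.$$

*Proof.* By continuity we may assume $z:=(x^2+y^2)^{1/2}\in\operatorname{int}\mathcal K^l$. Let $L_x$ be the symmetric matrix of Jordan multiplication by $x$, so that $x\in\mathcal K^l$ if and only if $L_x\succeq0$. We have $L_z^2\succeq L_x^2+L_y^2$ by [6, Proposition 3.4]. Hence $L_z\succeq\pm L_x$ and $L_z\succeq\pm L_y$. Since $y+p=z-x$ and $x+p=z-y$, both $L_{y+p}$ and $L_{x+p}$ lie between $0$ and $2L_z$.

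Put $w=L_z^{-1}p$. Then
$$u=L_xw-p=-L_{y+p}w,\qquad v=L_yw-p=-L_{x+p}w,\qquad\|L_xw\|^2+\|L_yw\|^2\le\|p\|^2.$$
The first component of $L_pw$ is $\langle p,w\rangle$, so
$$2\langle u,v\rangle=\|L_pw\|^2+\|p\|^2-\|L_xw\|^2-\|L_yw\|^2\ge\langle p,w\rangle^2.$$
Together with Euler's identity, this proves (a).

The Cauchy–Schwarz inequality for $L_{y+p}$ gives
$$\langle u,a\rangle^2\le\langle w,L_{y+p}w\rangle\langle a,L_{y+p}a\rangle\le2\langle p,w\rangle\langle y+p,a^2\rangle.$$
The spectral values of $a$ lie in $[0,\sqrt2\|a\|]$, so $\sqrt2\|a\|a-a^2\in\mathcal K^l$. The first inequality in (b) follows, and the second is symmetric. ∎

For scalars we order the arguments as $D\ge s$, and write $\psi_D,\psi_s$ for the partial derivatives of $\psi(D,s)$. As $s/D\to0$ with $D>0$, Taylor expansion gives
$$\psi=\frac{s^2}2-\frac{s^3}{2D}+O\Big(\frac{s^4}{D^2}\Big),\qquad\psi_D=\frac{s^3}{2D^2}\Big(1+O\Big(\frac{|s|}D\Big)\Big),\qquad\psi_s=s+O\Big(\frac{s^2}D\Big).\tag{5}$$
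Moreover, uniformly on the half-plane $D\ge s$,
$$|\phi|\asymp|s|,\qquad|\psi_D|+|\psi_s-s|=O\big(\sqrt{\psi_D\psi_s}\big),\qquad D\psi_D=O(s^2).\tag{6}$$
Indeed, by homogeneity it suffices to check (6) on the unit half-circle. There $\phi$, $s$ and $\psi_D\psi_s$ vanish only at $(1,0)$, and near that point (5) applies.

## 3. Convergence of the FB method on the orthant

This section shows that a failing run must go to infinity, and then constructs a Lyapunov function that forbids this when $\chi<2+\sqrt5$. In the next two lemmas, $\mathcal K=\mathbb R^n_+$, problem (1) is feasible, and $\{\zeta^k\}$ is a run of the FB method with $\Psi(\zeta^k)\not\to0$.

We omit the index $k$. All estimates hold for large $k$, with constants independent of $k$. Write
$$x=F(\zeta),\quad y=G(\zeta),\quad D=\max(x,y),\quad s=\min(x,y),\quad R=\|\zeta\|,\quad\theta=\|\nabla\Psi(\zeta)\|.$$
Let $P$ and $Q$ be obtained from $A$ and $B$ by exchanging their $i$th rows whenever $x_i<y_i$. Then $D=P\zeta+D^\circ$ and $s=Q\zeta+s^\circ$, where $(P,Q,D^\circ,s^\circ)$ takes finitely many values. With $\pi_i=\psi_D(D_i,s_i)$ and $\omega_i=\psi_s(D_i,s_i)$, we have
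$$\nabla\Psi(\zeta)=P^T\pi+Q^T\omega.\tag{7}$$
The vectors $s,\pi,\omega$ are bounded because $\Psi(\zeta^k)$ is bounded.

**Lemma 3.1.** *We have $d=O(\theta)$ and $\sum_k\theta_k^2<\infty$. There are vectors $r\neq0$ and $e\in N$, independent of $k$, such that*
$$Pe=r,\qquad Qe=0,\qquad s=r+O(\sqrt\theta).$$
*For $i\in S:=\{i\mid r_i\ne0\}$, we have $D_i\to+\infty$ and $1/D_i=O(\sqrt\theta)$. In particular, $R\to\infty$ and $1/R=O(\sqrt\theta)$.*

*Proof.* The matrices $H_k$ are bounded and $\inf\nu_k>0$, so $\|d\|\asymp\theta$. The scalar function $\psi$ is homogeneous of degree two and smooth off the origin. Hence $\nabla\Psi$ is globally Lipschitz, and the step sizes are bounded away from zero. Lemma 2.2 now gives $\sum\theta_k^2<\infty$.

Lemma 2.3, applied to $(u,v)=\nabla\psi(x,y)$, gives $\sum_i\pi_i\omega_i=O(\theta)$, and each summand is non-negative. By (6) and (7),
$$\pi=O(\sqrt\theta),\qquad\omega=s+O(\sqrt\theta),\qquad Q^Ts=O(\sqrt\theta).$$
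Let $r$ be the projection of $s^\circ$ onto $\ker Q^T$. Then $s-r\in\operatorname{range}Q$ and $Q^T(s-r)=O(\sqrt\theta)$, so $s=r+O(\sqrt\theta)$.

Put $(\bar u_i,\bar v_i)=(0,r_i)$ if $x_i\ge y_i$, and $(\bar u_i,\bar v_i)=(r_i,0)$ otherwise. Then $(u,v)-(\bar u,\bar v)\to0$. The pair $(\bar u,\bar v)$ takes finitely many values, while the increments of $(u,v)$ tend to zero. Hence $(\bar u,\bar v)$ is eventually constant, and so is $r=\bar u+\bar v$. By (6), $r\ne0$.

We have $A^T\bar u+B^T\bar v=Q^Tr=0$ and $\langle\bar u,\bar v\rangle=0$. By Lemma 2.3, the vector $e=(A+B)^{-1}r$ lies in $N$ and satisfies $Ae=\bar v$ and $Be=\bar u$. This says that $Pe=r$ and $Qe=0$.

Finally, let $i\in S$. Since $s_i\to r_i\neq0$ and $\pi_i\omega_i\to0$, we must have $D_i\to+\infty$. Then (5) gives $D_i^{-2}\asymp\pi_i\omega_i=O(\theta)$. ∎

The next lemma finds a two-dimensional cone of directions along which the method can hardly move. The sum of squares in its proof is the one behind Pearson's inequality between skewness and kurtosis [13].

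**Lemma 3.2.** *Let $\tau=\|e\|_*/\|\zeta\|_*$.*

(a) *We have $\operatorname{dist}(\zeta,N)=O(1)$ and $\liminf\langle e,\zeta\rangle_*/R\ge0$. The last inequality is strict if (1) is strictly feasible.*

(b) *Uniformly for $b\in[0,2\tau]$, we have $\langle e+b\zeta,d\rangle\le O(\theta^{3/2})$.*

*Proof.* Define the moments $m_j=\sum_{i\in S}r_i^jD_i^{2-j}$ for $j=0,\dots,4$.

(a) Let $\tilde\zeta$ be the projection of $\zeta$ onto the subspace
$$\{h\mid Qh=0,\ \ (Ph)_i=0\text{ whenever }D_i<1\}\subseteq N.$$
The linear forms defining this subspace are bounded at $\zeta$, and only finitely many such systems of forms occur. Hence $\zeta-\tilde\zeta=O(1)$.

Let $(\hat x,\hat y)$ be the value of $(F,G)$ at a feasible point. Monotonicity gives
$$m_1+O(R\sqrt\theta)=\langle D,s\rangle=\langle x,y\rangle\ge\langle x,\hat y\rangle+\langle\hat x,y\rangle-\langle\hat x,\hat y\rangle.$$
The components of $x$ and $y$ are bounded below, so the right-hand side is bounded below. Since $1=O(R\sqrt\theta)$, we obtain
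$$m_1\ge-O(R\sqrt\theta).\tag{8}$$
If $\hat x,\hat y>0$, the right-hand side is at least a positive multiple of $R$. As $\langle e,\zeta\rangle_*=\langle r,P\zeta\rangle=m_1+O(1)$, part (a) follows.

(b) For $i\in S$, (5) and Lemma 3.1 give $\pi_i=\frac12r_i^3D_i^{-2}(1+O(\sqrt\theta))$. For $i\notin S$, (6) gives $D_i\pi_i=O(\theta)$. Therefore, by (7),
$$\begin{aligned}\langle e,\nabla\Psi\rangle&=\langle r,\pi\rangle=\tfrac12m_4+O(\theta^{3/2}),\\
\langle\zeta,\nabla\Psi\rangle&=\langle P\tilde\zeta,\pi\rangle+O(\theta)=\sum_{D_i\ge1}(D_i+O(1))\pi_i+O(\theta)=\tfrac12m_3+O(\theta).\end{aligned}\tag{9}$$

Next,
$$0\le\sum_{i\in S}\Big(\frac{r_i^2}{D_i}+\tau r_i-\tau^2D_i\Big)^2=m_4+2\tau m_3-\tau^2m_2-2\tau^3m_1+\tau^4m_0.$$
Here $m_2=\|e\|_*^2=\tau^2\|\zeta\|_*^2$, $\ m_0\le\|\zeta\|_*^2+O(R)$ and $\tau\asymp1/R$. With (8), this yields
$$m_4+2\tau m_3\ge-O(R^{-3}+R^{-2}\sqrt\theta)\ge-O(\theta^{3/2}).$$
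Since also $m_4\ge0$, (9) shows that $\langle e+b\zeta,\nabla\Psi\rangle\ge-O(\theta^{3/2})$ for all $b\in[0,2\tau]$.

The $i$th row of $H$ is a combination of the $i$th rows of $A$ and $B$ with bounded coefficients. These coefficients equal $\nabla\phi(x_i,y_i)$ unless $x_i=y_i=0$. Hence $(He)_i=0$ for $i\notin S$, and $(He)_i=r_i\phi_D(D_i,s_i)=O(D_i^{-2})$ for $i\in S$. Euler's identity gives $H\zeta=\Phi(\zeta)+O(1)$. Thus $H(e+b\zeta)=O(\sqrt\theta)$, and (3) gives
$$\nu\langle e+b\zeta,d\rangle=-\langle e+b\zeta,\nabla\Psi\rangle-\langle H(e+b\zeta),Hd\rangle\le O(\theta^{3/2}).\qquad∎$$

**Theorem 3.3.** *Let (1) be monotone affine with $\mathcal K=\mathbb R^n_+$. Suppose that it is feasible and $\chi<2+\sqrt5$, or that it is strictly feasible and $\chi\le2+\sqrt5$. Then every run of the FB method satisfies $\Phi_{\rm FB}(\zeta^k)\to0$.*

*Proof.* Suppose not, so that Lemmas 3.1 and 3.2 apply. We first claim that, for some $\varepsilon>0$ and all large $k$,
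$$\langle e+2\tau\zeta,\zeta\rangle\ge\varepsilon R.\tag{10}$$
Let $z$ be any accumulation point of $\zeta/\|\zeta\|_*$, and put $\hat e=e/\|e\|_*$. It suffices to show that $\langle\hat e+2z,z\rangle>0$.

By Lemma 3.2(a), $z\in N$ and $\alpha:=\langle\hat e,z\rangle_*\ge0$. The vector $w=(\hat e+2z)/\|\hat e+2z\|_*\in N$ therefore satisfies
$$\gamma:=\langle w,z\rangle_*=\frac{2+\alpha}{\sqrt{5+4\alpha}}\ge\frac2{\sqrt5},$$
and the inequality is strict under strict feasibility. Let $\Lambda$ be the numerator in the definition of $\chi$. Arguing as for Wielandt's inequality [9],
$$4\langle w,z\rangle=\|w+z\|^2-\|w-z\|^2\ge\frac2{\Lambda^2}\big[(1+\gamma)-\chi^2(1-\gamma)\big].$$
Since $(1+2/\sqrt5)/(1-2/\sqrt5)=(2+\sqrt5)^2$, the right-hand side is positive under either hypothesis. This proves (10).

Now put $\kappa(\zeta)=\langle e,\zeta\rangle/\|\zeta\|$ and
$$V(\zeta)=\log\|\zeta\|+\int_0^{\kappa(\zeta)}\frac{dt}{\max\{t,\varepsilon\}}.$$
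The integral is bounded, so $V(\zeta^k)\to\infty$. Differentiation gives
$$\nabla V(\zeta)=\frac{e+b\zeta}{R\max\{\kappa,\varepsilon\}},\qquad b=\frac{\max\{0,\varepsilon-\kappa\}}R.$$
This gradient is Lipschitz outside the unit ball, and (10) says that $b\le2\tau$ at the iterates. By Lemmas 3.1 and 3.2(b),
$$V(\zeta^{k+1})-V(\zeta^k)\le O(\theta_k^{3/2}/R_k)+O(\theta_k^2)=O(\theta_k^2).$$
The right-hand side is summable, which contradicts $V(\zeta^k)\to\infty$. ∎

**Corollary 3.4.** *For a feasible monotone LCP with $\|M\|^2<8+4\sqrt5$, and in particular with $\|M\|\le4$, the distance from the iterates of the FB method to the solution set tends to zero.*

*Proof.* We have $\chi^2\le1+\|M\|^2<(2+\sqrt5)^2$. So $\min(F(\zeta^k),\zeta^k)\to0$ by Theorem 3.3 and (6). When this piecewise affine residual is small, a constant multiple of its norm bounds the distance to the solution set [14]. ∎

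Dividing $M$ and $c$ by a positive number does not change the solutions. Every feasible monotone LCP can therefore be scaled to satisfy the corollary.

## 4. Divergence of the FB method

This section shows that Theorem 3.3 is sharp in two respects. Both constructions use a region that traps the iterates near a ray.

Algorithm 2.1 is invariant under translations and orthogonal changes of $\zeta$. Suppose that, after such a change, $\zeta=(\xi,\lambda)\in\mathbb R^2\times\mathbb R^{n-2}$ and $(F,G)=\mathcal T\xi+z(\lambda)$, with $\mathcal T$ linear and $z$ affine. For $\alpha>0$, let
$$\Sigma_\alpha=\{\xi\mid\xi_1>0,\ |\xi_2|\le\alpha\xi_1\}.$$

**Condition A.** For each $\xi\in\Sigma_\alpha$, the pair $\mathcal T\xi$ is strictly complementary and $\phi'(\mathcal T\xi)z(\lambda)=-(r+Z\lambda)$. Here $r\ne0$ and $Z$ do not depend on $\xi$, the matrix $Z$ has full column rank, and $Z^Tr=0$.

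The function $\phi$ is positively homogeneous, and it is analytic near strictly complementary pairs. So Condition A gives
$$\Phi_{\rm FB}(\xi,\lambda)=-(r+Z\lambda)+\xi_1^{-1}\Theta(1/\xi_1,\xi_2/\xi_1,\lambda),\tag{11}$$
with $\Theta$ analytic near $\{0\}\times[-\alpha,\alpha]\times\{0\}$. In particular,
$$\Psi(\xi,0)=\tfrac12\|r\|^2+h(\xi)+O(\xi_1^{-2}),$$
where $h$ is homogeneous of degree $-1$. Put $g=-\nabla h$.

**Lemma 4.1.** *Suppose that Condition A holds and that*
$$g_1>0\ \text{ on }\Sigma_\alpha,\qquad\pm g_2(1,\pm\alpha)<\alpha g_1(1,\pm\alpha).\tag{12}$$
*Then, for every choice of its parameters, the FB method has a non-empty open set of starting points from which $\|\zeta^k\|\to\infty$ and $\|\Phi_{\rm FB}(\zeta^k)\|\ge\|r\|/2$ for all $k$.*

*Proof.* Consider the closed convex set
$$\mathcal U=\{(\xi,\lambda)\mid\xi\in\Sigma_\alpha,\ \xi_1\ge R_0,\ \|\lambda\|\le\varepsilon\},$$
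with $\varepsilon$ small and $R_0$ large. By (11), $\|\Phi\|\ge\|r\|/2$ on $\mathcal U$, so $\nu$ stays in a fixed compact subinterval of $(0,\infty)$.

Put $\epsilon_1=\|\lambda\|+\xi_1^{-1}$. By (11), the $\xi$-columns of $H$ are $O(\xi_1^{-2})$, its $\lambda$-columns are $-Z+O(\xi_1^{-1})$, and
$$\nabla_\xi\Psi=-g(\xi)+O(\epsilon_1\xi_1^{-2}),\qquad\nabla_\lambda\Psi=Z^TZ\lambda+O(\xi_1^{-1}).$$
Hence $d=O(\epsilon_1)$, and the two block rows of (3) give
$$\nu d_\xi=g(\xi)+O(\epsilon_1\xi_1^{-2}),\qquad\lambda+d_\lambda=\nu(Z^TZ+\nu I)^{-1}\lambda+O(\xi_1^{-1}).\tag{13}$$

Choose first $\varepsilon$ small and then $R_0$ large. The matrix acting on $\lambda$ in (13) is a uniform contraction, so $\|\lambda+d_\lambda\|\le\varepsilon$. Since $g$ is homogeneous of degree $-2$, (12) shows that $\xi_1$ increases along $d$. It also shows that $\alpha\xi_1\mp\xi_2$ increases along $d$ when $\xi_2/\xi_1$ lies in a fixed neighbourhood of $\pm\alpha$. Outside that neighbourhood, $\alpha\xi_1\mp\xi_2$ is at least a positive multiple of $\xi_1$, whereas $d_\xi=O(\xi_1^{-2})$.

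Thus $\zeta+d\in\mathcal U$, and by convexity $\zeta+td\in\mathcal U$ for $0\le t\le1$. A run starting in $\mathcal U$ stays there. As $\mathcal U$ contains no solution, Lemma 2.2 shows that the run has no accumulation point. ∎

We say that the FB method *escapes* on a problem when the conclusion of Lemma 4.1 holds. The first example comes from the equality case of the sum of squares in Lemma 3.2.

**Theorem 4.2.** *For every $\chi_0>2+\sqrt5$, there is a strictly feasible monotone affine problem (1) on $\mathbb R^4_+$ with $\chi<\chi_0$ on which the FB method escapes.*

*Proof.* We construct a $4\times2$ matrix $T$ of rank two with rows $T_i$, and a vector $e\in\mathbb R^2$. The problem is
$$F=T\xi,\qquad G=Te+Z\lambda,$$
where the columns of $Z$ form an orthonormal basis of $\ker T^T$. It is monotone with $N=\mathbb R^4$. If $T\xi>0$ on $\Sigma_\alpha$ and $e\neq0$, then Condition A holds with $r=Te$, and (5) gives
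$$h(\xi)=-\frac12\sum_i\frac{(T_ie)^3}{T_i\xi}.\tag{14}$$

We first use only two rows. Give the roots of $t^2+t-1$ positive weights $w_1,w_2$ with sum 1 and weighted mean 0. Let $t_1,t_2$ be these roots shifted by a small $\varepsilon\ge0$, and let $m_j=\sum_iw_it_i^j$. For $\varepsilon=0$, the recurrence $m_{j+2}=m_j-m_{j+1}$ gives
$$(m_0,\dots,m_5)=(1,0,1,-1,2,-3).$$
Set
$$\kappa=-\frac{m_4}{m_3},\qquad c_i=\frac{t_i+\kappa}{\sqrt5},\qquad T_i=\sqrt{w_i}\,(1,c_i)\quad(i=1,2),\qquad e=(-\kappa,\sqrt5).$$
Then $T_ie=\sqrt{w_i}\,t_i$, and for these two rows
$$2g(1,s)=-\sum_{i=1}^2\frac{w_it_i^3\,(1,c_i)}{(1+c_is)^2},\qquad2g(1,0)=(-m_3,0).$$

The function $\Gamma(s)=2g_2(1,s)-2sg_1(1,s)$ vanishes at $0$. For $\varepsilon=0$,
$$\Gamma'(0)=\tfrac25(m_5+4m_4+4m_3)+m_3=-\tfrac35,\qquad T^TT=\begin{pmatrix}1&2/\sqrt5\\2/\sqrt5&1\end{pmatrix}.$$
The singular values of $T$ then lie on opposite sides of 1 and have ratio $2+\sqrt5$. Fix $\varepsilon>0$ so small that $m_3<0$, $\Gamma'(0)<0$, and the singular values still lie on opposite sides of 1, with ratio less than $\chi_0$.

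At $\xi=(1,0)$ we have $\langle Te,T\xi\rangle=m_1=\varepsilon>0$. So for small $\alpha$, condition (12) holds, $T\xi>0$ on $\Sigma_\alpha$, and
$$\langle Te,T\xi\rangle>0\quad\text{on }\Sigma_{2\alpha}.\tag{15}$$

Now add the rows $T_{3,4}=\varepsilon'(2\alpha,\pm1)$, which are positive on $\Sigma_\alpha$. They change $T^TT$, and $g(1,s)$ for $|s|\le\alpha$, by $O(\varepsilon'^2)$. For small $\varepsilon'>0$, conditions (12) and (15) and the properties of the singular values persist. Since $\|d\|_*^2=\|Td_\xi\|^2+\|d_\lambda\|^2$, we get $\chi<\chi_0$, and Lemma 4.1 applies.

It remains to check strict feasibility. We have $F>0$ at $\xi=(1,0)$. If no $\lambda$ gave $G>0$, separation would yield a non-zero vector $T\xi\ge0$ with $\langle Te,T\xi\rangle\le0$. The last two rows force $\xi\in\Sigma_{2\alpha}$, contradicting (15). ∎

On a second-order cone, the curvature of the boundary adds a term to (14). Its size can be chosen independently of $M$, and this removes the threshold.

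**Theorem 4.3.** *For every $\varepsilon>0$, there is a strictly feasible problem (2) on $\mathcal K^3\times\mathbb R^3_+$ with $\|M\|\le3\varepsilon$ on which the FB method escapes.*

*Proof.* The isometry
$$(x_1,x_2,x_3)\mapsto\frac1{\sqrt2}\begin{pmatrix}x_1+x_2&x_3\\x_3&x_1-x_2\end{pmatrix}$$
identifies $\mathcal K^3$ with the positive semidefinite $2\times2$ matrices, and $\phi$ with $(X^2+Y^2)^{1/2}-X-Y$. Thus $\zeta$ consists of a symmetric matrix $X$ and three scalars. Let $a\in\mathbb R^3$ list $X_{11}$ and the first two scalars. Let $b\in\mathbb R^2$ list $X_{22}$ and the third scalar. Write $Y,a^*,b^*$ for the corresponding parts of $F(\zeta)$.

For $0<\alpha<\frac12$, define
$$U=\begin{pmatrix}\sqrt{1-4\alpha^2}&0\\\sqrt2\,\alpha&1/\sqrt2\\\sqrt2\,\alpha&-1/\sqrt2\end{pmatrix},\qquad E=\varepsilon\begin{pmatrix}\sqrt{1-4\alpha^2}&0\\1&1\end{pmatrix},\qquad e=\begin{pmatrix}-\alpha\\1\end{pmatrix}.$$
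The columns of $U$ are orthonormal. Let $w$ be a unit vector orthogonal to them, and put $c_0=U(I+E^TE)e$. For a number $K$ chosen below, define $F$ by
$$a^*=\varepsilon ww^Ta-UE^Tb+c_0,\qquad b^*=EU^Ta,\qquad Y_{12}=K.$$
Then $\langle\zeta,M\zeta\rangle=\varepsilon(w^Ta)^2\ge0$ and $\|M\|\le\varepsilon+\|E\|\le3\varepsilon$.

*Strict feasibility.* The non-zero non-negative vectors in the range of $U$ are the vectors $U\xi$ with $\xi\in\Sigma_{2\alpha}$. For $\xi=(1,\pm2\alpha)$,
$$\langle c_0,U\xi\rangle=\langle e,\xi\rangle+\langle Ee,E\xi\rangle\to\varepsilon^2\quad\text{as }\alpha\to0.$$
Fix $\alpha$ so small that both values are positive. By separation, $c_0+\varepsilon tw>0$ for some $t$. Take $b>0$ small, $X_{12}=0$, and $a=U(\xi_1,0)^T+tw$ with $\xi_1$ large. For any given $K$, this produces a strictly feasible point.

*Condition A.* Use the coordinates
$$\xi=U^Ta,\qquad\lambda=(\lambda_0,\lambda',\lambda'')=\big(w^Ta,\ b-Ee,\ \sqrt2(X_{12}+K/\varepsilon)\big).$$
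The pair $\mathcal T\xi$ has $a=U\xi$, $b^*=E\xi$ and all other entries zero. It is strictly complementary on $\Sigma_\alpha$. Its matrix parts are $X=\operatorname{diag}(\ell,0)$ and $Y=\operatorname{diag}(0,\varepsilon\ell)$, where $\ell=\sqrt{1-4\alpha^2}\,\xi_1$. There the derivative of $\phi$ is
$$d\phi_{11}=-dY_{11},\qquad d\phi_{22}=-dX_{22},\qquad d\phi_{12}=-\frac{\varepsilon\,dX_{12}+dY_{12}}{1+\varepsilon}.\tag{16}$$
Hence Condition A holds with
$$r=(Ue,\ Ee,\ 0),\qquad Z\lambda=\Big(\varepsilon\lambda_0w-UE^T\lambda',\ \ \lambda',\ \ \frac{\varepsilon\lambda''}{1+\varepsilon}\Big).$$

*The function $h$.* At $\lambda=0$, with $r_1=-\alpha\sqrt{1-4\alpha^2}$, we have
$$Y=\begin{pmatrix}r_1&K\\K&\varepsilon\ell\end{pmatrix},\qquad\varepsilon X+Y=\varepsilon\ell I+\operatorname{diag}(r_1,\varepsilon^2r_1).$$
A rotation through an angle $O(1/\ell)$ diagonalizes $Y$, and rotating both matrices leaves $\psi$ unchanged. After the rotation $X_{12}=O(1/\ell)$. Up to $O(\ell^{-2})$, the diagonal entries are
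$$Y_{11}=r_1-\frac{K^2}{\varepsilon\ell},\quad Y_{22}=\varepsilon\ell+\frac{K^2}{\varepsilon\ell},\quad X_{11}=\ell+\frac{K^2}{\varepsilon^2\ell},\quad X_{22}=\varepsilon r_1-\frac{K^2}{\varepsilon^2\ell}.$$

Near this pair, $\phi'$ differs from (16) by $O(1/\ell)$. Deleting $X_{12}$ therefore changes the diagonal of $\phi$ by $O(\ell^{-2})$ and removes an off-diagonal entry of size $O(1/\ell)$. So it changes $\psi$ by $O(\ell^{-2})$. Applying (5) to the resulting scalar pairs gives
$$h(\xi)=h_0(\xi)-\frac{2r_1K^2}{\varepsilon\ell}=h_0(\xi)+\frac{2\alpha K^2}{\varepsilon\xi_1},$$
where $h_0$ is (14) for $T=\binom UE$ and does not depend on $K$. Consequently
$$g(1,s)=\big(2\alpha K^2/\varepsilon,\ 0\big)-\nabla h_0(1,s).$$
For large $K$ this satisfies (12), and Lemma 4.1 applies. ∎

## 5. Convergence of the LS method

This section shows that the gap terms exclude such failures even when they do not make the level sets bounded. Here $\mathcal K$ is arbitrary and $\Phi=\Phi_{\rm LS}$. The key step is a condition of Cerami type [1]. It is stated in the norm $\|\cdot\|_k$ because the gap rows of $H_k$ need not be bounded.

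**Proposition 5.1.** *Let (1) be feasible, and let $\{\zeta^k\}$ be a run of the LS method. If $(1+\|\zeta^k\|)\|d^k\|_k\to0$ along a subsequence, then $\Psi(\zeta^k)\to0$.*

*Proof.* We work along the subsequence and omit $k$ where possible. Put $R=1+\|\zeta\|$, $x=F(\zeta)$, $y=G(\zeta)$ and
$$p=\phi(x,y),\qquad(u^0,v^0)=\nabla\psi(x,y),\qquad\gamma_i=\max\{0,\langle x_i,y_i\rangle\}.$$
The quantities $p,u^0,v^0,\gamma_i$ are bounded. We have $\nabla\Psi=A^Tu+B^Tv$, where
$$u_i=\rho_1^2u_i^0+\rho_2^2\gamma_iy_i,\qquad v_i=\rho_1^2v_i^0+\rho_2^2\gamma_ix_i.$$
As in [12, Lemma 4.1], Lemma 2.4(a) gives
$$\langle u_i,x_i\rangle+\langle v_i,y_i\rangle=\rho_1^2\|p_i\|^2+2\rho_2^2\gamma_i^2,\qquad\langle u_i,v_i\rangle\ge\rho_1^4\langle u_i^0,v_i^0\rangle+\rho_2^4\gamma_i^3.\tag{17}$$
The FB rows of $H$ are bounded, and its $i$th gap row is either zero or $\rho_2$ times the derivative of $\langle F_i,G_i\rangle$. Hence, for every $h$,
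$$\|h\|_k=O\Big(\|h\|+\sum_i|\langle y_i,(Ah)_i\rangle+\langle x_i,(Bh)_i\rangle|\Big).\tag{18}$$

We test the gradient against two vectors. First take $e$ and $\delta$ from Lemma 2.3. Then $e=O(R)$, $Ae=v+\delta$ and $Be=u-\delta$. By (17) and (18), $\|e\|_k=O(R(1+\|\delta\|))$. Lemma 2.3 and (4) now give
$$\langle u,v\rangle+\|\delta\|^2\le\|d\|_k\|e\|_k=o(1+\|\delta\|).$$
Thus $\delta\to0$ and $\langle u,v\rangle\to0$. By (17),
$$\gamma_i\to0,\qquad\langle u_i^0,v_i^0\rangle\to0\qquad(i=1,\dots,q).\tag{19}$$

Next let $\hat\zeta$ be feasible, with $\hat x=F(\hat\zeta)$ and $\hat y=G(\hat\zeta)$. Monotonicity gives
$$\sum_i\big[\langle y_i+p_i,\hat x_i\rangle+\langle x_i+p_i,\hat y_i\rangle\big]\le\sum_i\gamma_i+\langle\hat x,\hat y\rangle+\langle p,\hat x+\hat y\rangle=O(1).$$
Each inner product on the left is non-negative, so each is bounded. Hence $\langle y_i,\hat x_i\rangle$ and $\langle x_i,\hat y_i\rangle$ are bounded as well. Lemma 2.4(b) and (19) then yield
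$$\langle u,\hat x\rangle+\langle v,\hat y\rangle\to0.\tag{20}$$

We also have $\langle x_i,y_i\rangle=O(R)$, since $\langle x_i,y_i\rangle\le\gamma_i$ and $\langle x_i+p_i,y_i+p_i\rangle\ge0$. So (18) gives $\|\zeta-\hat\zeta\|_k=O(R)$. By (17), (4) and (20),
$$2\Psi(\zeta)\le\langle u,x\rangle+\langle v,y\rangle=\langle\nabla\Psi(\zeta),\zeta-\hat\zeta\rangle+\langle u,\hat x\rangle+\langle v,\hat y\rangle\to0.$$
The whole sequence $\Psi(\zeta^k)$ is decreasing, so it tends to zero. ∎

**Theorem 5.2.** *Let (1) be monotone affine and feasible, over any product of second-order cones. Then every run of the LS method satisfies $\Phi_{\rm LS}(\zeta^k)\to0$.*

*Proof.* Suppose not. By Proposition 5.1, $(1+\|\zeta^k\|)^{-1}=O(\|d^k\|_k)$. By Lemma 2.2, $\|d^k\|=O(\|d^k\|_k)$. Therefore
$$\log\frac{1+\|\zeta^{k+1}\|}{1+\|\zeta^k\|}\le\frac{t_k\|d^k\|}{1+\|\zeta^k\|}=O\big(t_k\|d^k\|_k^2\big).$$
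The right-hand side is summable by Lemma 2.2, so $\{\zeta^k\}$ is bounded. It has an accumulation point, which solves (1). Hence $\Psi(\zeta^k)\to0$, a contradiction. ∎

Theorem 5.2 does not assume that (1) has a solution. Its conclusion concerns the residual, and the iterates need not be bounded.

## 6. Conclusion

For feasible monotone affine problems, the gap terms of [11,12] make global convergence of the residual independent of the parametrization and of strict feasibility. On the orthant they can be omitted when $\chi<2+\sqrt5$, and this constant is optimal for problems of the form (1). Once a three-dimensional second-order cone is allowed, no positive bound on $\|M\|$ can replace them.

Three questions are not settled here. The bound on $\|M\|$ in Corollary 3.4 is sufficient, but we do not claim that it is optimal within the special form (2). Our results on the FB method over second-order cones leave out the value $\chi=1$, which is the value for the reformulation of linear second-order cone programs tested in [12]. Finally, the proofs use the affine structure, and we make no claim for nonlinear mappings.

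## References

[1] G. Cerami, *Un criterio di esistenza per i punti critici su varietà illimitate*, Rend. Ist. Lombardo Sci. Lett. A 112 (1978), pp. 332–336.

[2] B. Chen, X. Chen, and C. Kanzow, *A penalized Fischer–Burmeister NCP-function*, Math. Program. 88 (2000), pp. 211–216.

[3] J.-S. Chen and P. Tseng, *An unconstrained smooth minimization reformulation of the second-order cone complementarity problem*, Math. Program. 104 (2005), pp. 293–327.

[4] T. De Luca, F. Facchinei, and C. Kanzow, *A semismooth equation approach to the solution of nonlinear complementarity problems*, Math. Program. 75 (1996), pp. 407–439.

[5] T. Do, A. Jentzen, and B. Kuckuck, *On the gradient conjecture at infinity: Finite spherical length for gradient trajectories of definable potentials*, arXiv:2610.29211, 2026.

[6] M. Fukushima, Z.-Q. Luo, and P. Tseng, *Smoothing functions for second-order-cone complementarity problems*, SIAM J. Optim. 12 (2002), pp. 436–460.

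[7] M. Fukushima and J.-S. Pang, *Minimizing and stationary sequences of merit functions for complementarity problems and variational inequalities*, in *Complementarity and Variational Problems: State of the Art*, SIAM, Philadelphia, 1997, pp. 91–104.

[8] V. Grandjean, *On the limit set at infinity of a gradient trajectory of a semialgebraic function*, J. Differential Equations 233 (2007), pp. 22–41.

[9] R.A. Horn and C.R. Johnson, *Matrix Analysis*, Cambridge University Press, Cambridge, 1985.

[10] C. Josz and X. Li, *Certifying the absence of spurious local minima at infinity*, arXiv:2303.03536, 2023.

[11] C. Kanzow and S. Petra, *On a semismooth least squares formulation of complementarity problems with gap reduction*, Optim. Methods Softw. 19 (2004), pp. 507–525.

[12] S. Pan and J.-S. Chen, *A least-square semismooth Newton method for the second-order cone complementarity problem*, Optim. Methods Softw. 26 (2011), pp. 1–22.

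[13] K. Pearson, *Mathematical contributions to the theory of evolution, XIX*, Philos. Trans. Roy. Soc. London Ser. A 216 (1916), pp. 429–457.

[14] S.M. Robinson, *Some continuity properties of polyhedral multifunctions*, Math. Program. Stud. 14 (1981), pp. 206–214.

[15] M.V. Solodov and B.F. Svaiter, *A truly globally convergent Newton-type method for the monotone nonlinear complementarity problem*, SIAM J. Optim. 10 (2000), pp. 605–625.

[16] D. Sun and J. Sun, *Strong semismoothness of the Fischer–Burmeister SDC and SOC complementarity functions*, Math. Program. 103 (2005), pp. 575–581.

[17] N. Yamashita and M. Fukushima, *A new merit function and a descent method for semidefinite complementarity problems*, in *Reformulation: Nonsmooth, Piecewise Smooth, Semismooth and Smoothing Methods*, Kluwer, Dordrecht, 1999, pp. 405–420.
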